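\documentclass[12pt]{article}
\usepackage{fullpage,amssymb,amsthm,amsmath,times}
\usepackage[authoryear]{natbib}
\newcommand{\calD}{\mathcal D}
\newcommand{\calF}{\mathcal F}
\newcommand{\calG}{\mathcal G}
\newcommand{\RR}{\mathbb R}
\newcommand{\prob}{\mathsf P}
\newcommand{\E}{\mathsf E}
\newcommand{\cov}{\mathsf C}
\newcommand{\kl}{\mathrm{kl}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\title{Valid model-free spatial prediction\\ under adaptive and preferential sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spatial surveys often choose new sites in light of earlier measurements. The validity theorem of Mao, Martin and Reich for local spatial conformal prediction assumes that the sites are fixed in advance. We extend its conclusion to every infill design, allowing each site to depend in an unknown way on the latent field and on all earlier responses. First we determine what adaptivity costs the original nearest-neighbor method. With $m$ neighbors, $B$ rounds of sampling and a split score, the worst-case loss of coverage is asymptotic to $\{2\alpha(1-\alpha)B/m\}^{1/2}$ when $1\ll B\ll m$. We find the exact limiting coverage when $B$ is proportional to $m$, and show that it is zero when $B\gg m$. We then prove that drawing the $m$ neighbors at random from a continuous kernel restores the nominal limit for every continuous non-conformity measure without limiting ties, whatever the number of rounds. For kernel-weighted split scores we obtain finite-sample bounds that hold under all designs and give the optimal rate for coverage conditional on the data.
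\end{abstract}

\section{Introduction}\label{s:intro}

Where a spatial process is measured often depends on the process itself. Pollution monitors are placed where concentrations are thought to be high, which is known as preferential sampling \citep{diggle}. Prevalence surveys can be run in rounds, with the results of one round determining the sites of the next \citep{chipeta}. An analyst who later needs a prediction interval at an unobserved location $s^\star$ will seldom know the rule that produced the sites.

Conformal prediction \citep{vovk} gives prediction intervals without a statistical model. \citet{mao} adapted it to spatial data by calibrating on the $m$ sites nearest to $s^\star$, a method they call local spatial conformal prediction (LSCP). Their main result, their Theorem~2, concerns a process built from a continuous latent field and locally independent noise. It states that, as fixed sites fill the domain, the coverage at $s^\star$ tends to $1-\alpha+O(m^{-1})$. They also recommend a kernel-weighted version (sLSCP), which that theorem does not cover.

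Later work has added rates and other forms of dependence. \citet{bugni}, \citet{min} and \citet{conrad} bound the pointwise coverage error of localized methods for independent pairs. \citet{jiang} treat random sites with stationary mixing errors. \citet{sen} obtain exact coverage at fixed sites under a correct covariance and an elliptical law, and \citet{luo} obtains average coverage under a known design that does not depend on the outcomes. These guarantees do not address sites that react to the responses. Such feedback is allowed by \citet{fannjiang} and \citet{prinster}, but their weights are computed from the sampling mechanism, which must be known.

Here the mechanism is arbitrary and unknown. The difficulty is that later sites decide which earlier sites remain among the nearest neighbors. A design can therefore select calibration points after seeing their values. Theorems~\ref{t:nn} and~\ref{t:sharp} quantify this effect, with the sharp constant: for a split score and $m\to\infty$, LSCP is valid over all designs with $B$ rounds if and only if $B=o(m)$. Theorem~\ref{t:kernel} shows that a continuous kernel removes the dependence on $B$. Our main result, Theorem~\ref{t:main}, uses this to obtain the conclusion of \citet{mao}, with fixed $m$ and a general non-conformity measure, under \emph{every} infill design. The limit also holds conditionally on the latent field and the data, and a version covers discrete responses, a case they left open.

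Several ideas come from elsewhere. Our unfavorable designs elaborate the bisection attack of \citet{beneliezer} on random subsampling, where the logarithm of the size of the universe plays a role like that of $\log K$ below. Nearest-neighbor classification is also known to fail on adversarial sequences \citep[see][]{dasgupta}. \citet{shin} use exponential martingales to bound the bias of adaptively collected means. The closest precedent for Theorem~\ref{t:kernel} is \citet{delattre}, who study regression with martingale errors, using a rectangular kernel and a grid of bandwidths. Our proof combines the method of mixtures \citep{robbins} with a time-uniform empirical process bound of the kind studied by \citet{howard}.

Section~\ref{s:back} sets up the problem. Section~\ref{s:nn} treats nearest neighbors, Section~\ref{s:kernel} treats kernels, and Section~\ref{s:disc} discusses limitations. The Appendix contains three counterexamples, and the Supplementary Materials contain the proofs.

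\section{Background}\label{s:back}

\subsection{Spatial processes and sampling designs}

Let $\calD\subset\RR^d$ be the domain and fix a target $s^\star\in\calD$. Following \citet{mao}, write the covariate--response pair as
\[
Z(s)=(X(s),Y(s))=\psi\{L(s),E(s)\},
\]
where $\psi$ is measurable, $L$ is a jointly measurable latent field, and $E$ is noise, all with values in Euclidean spaces. The noise is independent across sites, with common law $\nu$. None of $\psi$, $\nu$ and the law of $L$ is known. Since $L(s)$ may include $s$ as a coordinate, the process can be non-stationary in both its signal and its noise.

Let $\calG$ be the $\sigma$-field generated by $L$, any external data, and any randomization used in choosing sites. Let $E_\star$ and $E_{b,j}$, $b,j\ge1$, be iid with law $\nu$ and independent of $\calG$. Put $\calF_0=\calG$ and $\calF_b=\calG\vee\sigma(E_{a,j}:a\le b,\ j\ge1)$, with all $\sigma$-fields completed. Order $\calD$ by distance to $s^\star$, breaking ties lexicographically.

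A \emph{design with $B$ rounds} selects, for $b=1,\dots,B$, a finite and possibly empty set of new sites in $\calD\setminus\{s^\star\}$ that is $\calF_{b-1}$-measurable. If $S_{b,j}$ is the $j$th site of round $b$ in the above order, we observe $\psi\{L(S_{b,j}),E_{b,j}\}$. The target is $Z(s^\star)=\psi\{L(s^\star),E_\star\}$. Fixed, iid and preferential designs have $B=1$, while a fully sequential design has one round per site. When rounds are irrelevant we index the data by a single letter $i$. None of the algorithms below needs to know the rounds or the order of sampling.

Let $N(r)$ be the number of sites at distance at most $r$ from $s^\star$. A sequence of designs, indexed by $n$ and defined on the same probability space, is \emph{infill} if $N(r)\to\infty$ in probability for every $r>0$. The number of rounds may vary freely with $n$. The limit theorems use two conditions:
\begin{itemize}
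\item[(A1)] almost surely, $\psi$ is continuous at $(L(s^\star),E_\star)$;
\item[(A2)] almost surely, $s\mapsto L(s)$ is continuous at $s^\star$.
\end{itemize}

\subsection{Local conformal prediction}

Take $m$ calibration sites, and append $s^\star$, with its covariate and a provisional response $y$, as point $m+1$. A non-conformity measure $\Delta$ assigns to point $i$ a score $\delta_i$, which is a function of that point and a symmetric function of the other $m$. The prediction set $\Gamma$ consists of those $y$ for which $(m+1)^{-1}\sum_{i=1}^{m+1}1\{\delta_i\ge\delta_{m+1}\}>\alpha$. Equivalently, at least $m+1-k$ calibration scores are at least $\delta_{m+1}$, where
\[
k=\lceil(1-\alpha)(m+1)\rceil .
\]
We fix $\alpha\in(0,1)$ and assume $k\le m$. Exchangeable scores without ties give coverage $k/(m+1)$, which is the limit found by \citet{mao}. We study the conditional coverage
\[
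\cov=\prob\{Y(s^\star)\in\Gamma\mid\calF_B\},
\]
whose mean $\E\cov$ is the usual coverage probability.

A \emph{split score} has the form $\delta_i=V(S_i,Z_i)$, where the function $V$ is $\calG$-measurable. An example is the absolute residual from a predictor fitted to pilot data. For such a score, define
\[
F_s(t)=\prob\bigl[V\{s,\psi(L(s),E_\star)\}\le t\mid\calG\bigr],\qquad F_\star=F_{s^\star},\qquad
\omega(r)=\sup_{\|s-s^\star\|\le r}\|F_s-F_\star\|_\infty .
\]
If (A1)--(A2) hold and $V$ and $F_\star$ are continuous, then $\omega(r)\to0$ almost surely as $r\to0$. This is because weak convergence to a continuous distribution function is uniform.

\section{Nearest-neighbor prediction under adaptive sampling}\label{s:nn}

\subsection{Theoretical validity of LSCP}

In this section the design has at least $m$ sites, and the calibration sites are the $m$ nearest to $s^\star$. Let $r_m$ be the largest of their distances to $s^\star$. For a split score, $\Gamma$ is obtained by thresholding at the $k$th smallest calibration score $\delta_{(k)}$, so $\cov=F_\star(\delta_{(k)})$.

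The neighbors consist of an initial stretch of each round. The design thus controls only $B$ lengths, and this limits the harm it can do, however many sites it uses.

\begin{thm}\label{t:nn}
Consider LSCP with a split score and any design with $B$ rounds. Set $\kappa=B$, or $\kappa=\min(B,1+\log K)$ if the sites are confined to a fixed set of $K$ candidates. Then
\begin{equation}\label{e:nn}
\E(1-\alpha-\cov)_+\le\Bigl\{\frac{2\alpha(1-\alpha)\kappa}{m}\Bigr\}^{1/2}+\frac{5\kappa}{m}+\E\,\omega(r_m).
\end{equation}
If $F_\star$ is continuous, the same bound holds for $\E(\cov-1+\alpha)_+$, and hence for $|\E\cov-(1-\alpha)|$. If in addition $B=1$, then $|\E\cov-k/(m+1)|\le\E\,\omega(r_m)$.
\end{thm}

When $F_\star$ is continuous and $\E\,\omega(r_m)\to0$, the limiting coverage is therefore
\[
1-\alpha+O\bigl[m^{-1}+\{(B-1)/m\}^{1/2}\bigr].
\]
For $B=1$ this is the expression of \citet{mao}, now also for preferential designs. The bound is non-asymptotic, so $m$ may grow with the sample size.

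A lower bound of the same order in $B/m$ holds for the plug-in Kriging score that they recommend. Suppose there are no covariates. The working model has constant mean $\mu$ and covariance matrix with entries $\sigma^2\varrho(\|s_i-s_j\|)+\tau^21\{i=j\}$. With $Q$ the inverse of this matrix, the standardized leave-one-out residuals of $\mathbf y\in\RR^{m+1}$ are $\delta_i=|\{Q(\mathbf y-\mu\mathbf 1)\}_i|/Q_{ii}^{1/2}$. The parameters may be estimated from the observed data in any way, within a compact set on which $\tau^2>0$ and $\varrho(r)\to1$ uniformly as $r\to0$.

\begin{prop}\label{p:krig}
Assume (A1)--(A2), and that $Y(s^\star)$ has a continuous distribution given $\calG$. Fix $m$ and $B$. Along any infill sequence of designs with $B$ rounds, LSCP with the Kriging score satisfies $\liminf_n\E\cov\ge1-\alpha-8(B/m)^{1/2}$.
\end{prop}

Some restriction on the score is needed in these results. Appendix~A.1 gives a continuous $\Delta$ for which two rounds reduce the coverage to $(1-\alpha)^2+o(1)$ as $m\to\infty$.

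\subsection{The exact cost of adaptivity}

The loss in Theorem~\ref{t:nn} occurs even for pure noise. Let $s^\star$ be interior to $\calD$, let the responses be iid uniform on $(0,1)$, and use the response itself as the score. Any iid continuous scores reduce to this case by a monotone transformation. Write $\underline c(m,B)$ for the infimum of $\E\cov$ over designs with $B$ rounds. For $p\in(0,1)$, $\theta>p$ and $\rho>0$, define
\[
h(p,\theta)=\sum_{j=1}^\infty\frac1j\,\E\{\mathrm{Bin}(j,p)-j\theta\}_+,\qquad
\Phi_\rho(p)=\inf_{\theta>p}\{\theta+\rho\,h(p,\theta)\},
\]
and put $p_\rho=\sup\{p:\Phi_\rho(p)<1-\alpha\}$.

\begin{thm}\label{t:sharp}
In this model, let $m\to\infty$.
\begin{itemize}
\item[(i)] If $B\ge2$ is fixed, then $1-\alpha-\underline c(m,B)$ is positive and of exact order $m^{-1/2}$.
\item[(ii)] If $B\to\infty$ and $B/m\to0$, then $1-\alpha-\underline c(m,B)\sim\{2\alpha(1-\alpha)B/m\}^{1/2}$.
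\item[(iii)] If $B/m\to\rho\in(0,\infty)$, then $\underline c(m,B)\to p_\rho$, and $0<p_\rho\le(1-\alpha)/(1+\alpha\rho)$. If $B/m\to\infty$, then $\underline c(m,B)\to0$.
\item[(iv)] The coverage tends to $1-\alpha$ uniformly over sets of $K\ge m$ candidates and designs on them with $B$ rounds if and only if $\min(B,\log K)=o(m)$.
\end{itemize}
\end{thm}

Part (ii) shows that the leading constant in \eqref{e:nn} is the best possible. The unfavorable designs fit in an arbitrarily small ball around $s^\star$, and any sites may be added outside that ball. Infill sampling therefore does not cure the problem.

\section{Kernel-based prediction under arbitrary designs}\label{s:kernel}

\subsection{The smoothed and randomized algorithms}

The designs in Theorem~\ref{t:sharp} exploit the sharp edge of the neighborhood, by placing low scores just inside it and high scores just outside. To remove the edge, take a kernel of the form
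\[
f(x)=\prob(R\ge x),\qquad\text{where $\log R$ has a bounded unimodal density $g$},
\]
and set $A=1+\sup g$. The Gaussian kernel $e^{-x^2/2}$ has $A=1+2/e$, and the triangular kernel $(1-x)_+$ has $A=2$. For a bandwidth $\eta$, put $w_i=f(\|S_i-s^\star\|/\eta)$ and $W(\eta)=\sum_iw_i$.

The sLSCP set of \citet{mao} retains $y$ when $(1+\sum_iw_i1\{\delta_i\ge\delta_\star\})/(1+W)>\alpha$, where $\delta_\star$ is the score of the target. For a split score this is the condition $\delta_\star\le\hat q$, where
\begin{equation}\label{e:q}
\hat q=\inf\{t:\hat F_\eta(t)\ge(1-\alpha)(1+W^{-1})\},\qquad \hat F_\eta(t)=W^{-1}\sum_iw_i1\{\delta_i\le t\},
\end{equation}
and $\inf\emptyset=\infty$.

For a general non-conformity measure we propose \emph{randomized LSCP}. Fix $\gamma>0$ and a kernel with $R\le1$, such as the triangular kernel. Given at least one site, proceed as follows.
\begin{enumerate}
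\item Solve $W(\hat\eta)=\hat\eta^{-\gamma}$. There is a unique solution, since $W$ is continuous and non-decreasing.
\item Draw $m$ sites independently, with probabilities proportional to $f(\|S_i-s^\star\|/\hat\eta)$.
\item Return the conformal set $\Gamma$ calibrated on these $m$ sites.
\end{enumerate}
The only change from LSCP is in the choice of the $m$ neighbors.

\subsection{Theoretical validity}

We start with sLSCP. Write $\E_R$ for the average over $R$ alone, so that $W(\eta)=\E_RN(\eta R)$. The effect of non-stationarity is measured by
\[
\bar\omega(\eta)=\E_R\{N(\eta R)\,\omega(\eta R)\}/W(\eta),
\]
which is at most $\omega(\eta)$ when $R\le1$. Let $e(\eta)$ be the conditional coverage error at bandwidth $\eta$. It is defined as $|\cov-(1-\alpha)|$ if $F_\star$ is continuous, and as $(1-\alpha-\cov)_+$ otherwise.

\begin{thm}\label{t:kernel}
Consider sLSCP with a split score and any design with any number of rounds.
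\begin{itemize}
\item[(a)] Let $\varepsilon\in(0,1)$. With probability at least $1-\varepsilon$, simultaneously for all $\eta\in(0,1]$ with $W=W(\eta)\ge1$,
\[
e(\eta)\le3(x/W)^{1/2}+W^{-1}+\bar\omega(\eta),
\]
where $x=\log(40A/\varepsilon)+2\log\{2+\log(1/\eta)\}+2\log(2+\log W)$.
\item[(b)] If $R\le1$, there is a constant $c_0$, depending only on $A$ and $\gamma$, such that for every $\eta_0\in(0,1]$,
\[
\E\,e(\hat\eta)\le c_0\eta_0^{\gamma/2}+\E\,\omega(\eta_0)+\prob\{W(\eta_0)<\eta_0^{-\gamma}\}.
\]
\end{itemize}
Both bounds also hold with $\|\hat F_\eta-F_\star\|_\infty$ in place of $e(\eta)$.
\end{thm}

Part (a) permits any data-driven bandwidth, including one chosen by cross-validation. The term involving $\log(1/\eta)$ cannot be dropped; see Appendix~A.2.

Part (b) has no logarithmic factor. Suppose that $\omega(r)=O(r^\beta)$ with a deterministic constant, where $0<\beta\le1$. Suppose also that the design guarantees $N(r)\gtrsim nr^d$ for $n^{-1/d}\lesssim r\le1$, however it places its remaining sites. For the triangular kernel, $W(\eta)\ge N(\eta/2)/2$. Taking $\gamma=2\beta$ and $\eta_0$ a large multiple of $n^{-1/(2\beta+d)}$ gives
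\[
\E\,e(\hat\eta)=O\bigl(n^{-\beta/(2\beta+d)}\bigr).
\]
No choice of threshold improves this rate uniformly, even on a fixed grid. Indeed, if $Y=L+E$ with standard normal noise and the score is the response, then $\cov$ is the normal distribution function at $\hat q-L(s^\star)$. A faster rate would give an estimator of $L(s^\star)$ that beats the pointwise minimax rate over H\"older classes \citep[Section~2.5]{tsybakov}.

We can now state the main result. Here $\cov$ averages over the noise at the target and the random draw of neighbors. By the \emph{limiting sample} we mean the $m+1$ points $(s^\star,\psi\{L(s^\star),E_i'\})$, where the $E_i'$ are iid with law $\nu$ and independent of $L$.

\begin{thm}\label{t:main}
Assume (A1)--(A2), fix $m$, and apply randomized LSCP along any infill sequence of designs.
\begin{itemize}
\item[(a)] If $\Delta$ is continuous and the scores of the limiting sample are almost surely distinct, then $\cov\to k/(m+1)$ in probability. In particular,
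\[
\lim_{n\to\infty}\prob\{Y(s^\star)\in\Gamma\}=\frac{\lceil(1-\alpha)(m+1)\rceil}{m+1}.
\]
\item[(b)] If $\psi$ takes values in a discrete set and $\Delta$ does not use the site coordinates, then $\cov\ge k/(m+1)-o_\prob(1)$, with no condition on ties.
\end{itemize}
If the sites are independent of $L$, then (A2) can be weakened to continuity in probability at $s^\star$.
\end{thm}

There is no condition on the sampling rule, the number of rounds, or the speed of infill. The last sentence of the theorem covers fixed sites with an $L_2$-continuous latent field, as in \citet{mao}. For general designs $L_2$-continuity is not enough for any method; see Appendix~A.3. Condition (A1) allows, for example, Poisson or Bernoulli responses generated by applying a quantile function to uniform noise.

\section{Discussion}\label{s:disc}

Local conformal prediction can be made valid without any knowledge of how the sites were chosen. Nearest neighbors suffice when the number of rounds is small relative to $m$, and kernel weights suffice for every infill design. The losses in Theorem~\ref{t:sharp} are worst cases. We have not studied numerically how close common survey designs come to them.

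Our noise is exactly independent across sites, whereas \citet{mao} require independence only in the limit along fixed configurations. Their condition does not control configurations chosen from the data. It would be useful to find a weaker condition that does, and so combine adaptive designs with dependent errors like those of \citet{jiang}. We also leave open the exact constant in Theorem~\ref{t:sharp}(i), and the case of a target chosen from the data.

\section*{Appendix}

\subsection*{A.1: Two rounds can defeat a continuous score}

This example uses modular sums, a device of \citet{bian}. Let the responses be iid uniform, and take $\delta_i=\cos(2\pi\sum_{j\ne i}y_j)$. Let $T$ be the sum of $m$ fresh calibration responses, which is uniform modulo one. The target has score $\cos(2\pi T)$, and neighbor $i$ has score $\cos\{2\pi(T+y-Y_i)\}$. By the Glivenko--Cantelli theorem for arcs, outside an event of vanishing probability as $m\to\infty$, the target is missed exactly when $\cos(2\pi T)>\cos(\pi\alpha)$. This has probability $\alpha$.

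Now sample $m$ sites, stop if that inequality holds, and otherwise sample $m$ closer sites. The coverage of LSCP tends to $(1-\alpha)^2$.

\subsection*{A.2: The dependence on the bandwidth}

Take the model of Theorem~\ref{t:sharp} in the plane, the triangular kernel, and $p=(1-\alpha)/2$. In round $b$, place $m$ sites at distance $2^{-b}$ from $s^\star$. Stop once all the responses in a round are below $p$. With probability at least $1-e^{-m}$ this happens within $\lceil mp^{-m}\rceil$ rounds. For the final round $b$, the bandwidth $\eta=(3/2)2^{-b}$ gives weight only to that round. Thus $W=m/3$, and $\cov\le p$ for large $m$. The error stays bounded away from zero although $W\to\infty$ and $\bar\omega=0$. Here $\log\log(1/\eta)=O(W)$, in agreement with Theorem~\ref{t:kernel}(a).

\subsection*{A.3: Mean-square continuity is not enough}

Let $\zeta$ be uniform on $[0,1]^d$, let $v$ be a constant, and put $L(s)=v\,1\{s\notin\zeta+\mathbb Q^d\}$ and $Y=L+E$. For each $s$ we have $L(s)=v$ almost surely, so $L$ is $L_2$-continuous. An infill design within $\zeta+\mathbb Q^d$ produces data that do not depend on $v$, whereas $Y(s^\star)=v+E_\star$. The coverage of any almost surely bounded prediction set therefore tends to zero as $v\to\infty$.

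\section*{Supplementary materials}

\subsection*{Preliminary lemmas}

Call $I\subset\calD$ an \emph{initial segment} if it contains all predecessors of each of its points. Closed balls around $s^\star$ are initial segments.

\begin{lem}\label{l:unif}
For a split score there is, on an enlarged probability space, an iid uniform array $(U_{b,j})$ with the following properties.
\begin{itemize}
\item[(a)] Almost surely, for every sampled site and every $t$, $\delta_{b,j}\le t$ if and only if $U_{b,j}\le F_{S_{b,j}}(t)$.
\item[(b)] For a fixed initial segment $I$, the variables $U_{b,j}$ at the sampled sites in $I$, listed round by round, are the first terms of an iid uniform sequence. Their number may be random.
\end{itemize}
\end{lem}

\begin{proof}
Take independent uniform variables $\zeta_{b,j}$. At a sampled site $S=S_{b,j}$ with score $\delta$, set
\[
U_{b,j}=F_S(\delta-)+\zeta_{b,j}\{F_S(\delta)-F_S(\delta-)\}.
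\]
At unused indices set $U_{b,j}=\zeta_{b,j}$. This distributional transform is uniform and satisfies $\delta=F_S^{-1}(U_{b,j})$ almost surely \citep{ruschendorf}, which gives (a).

Given $\calF_{b-1}$ and the earlier rows of $\zeta$, the sites of round $b$ are known and row $b$ of $U$ is iid uniform. Hence the whole array is iid. The number of entries of row $b$ that belong to $I$ is known under the same conditioning. Each entry listed in (b) is thus uniform given those listed before it. Continuing the list with independent uniform variables proves (b).
\end{proof}

\begin{lem}\label{l:dkw}
Let $U_1,U_2,\dots$ be iid uniform and $\Psi_j=\sup_{t\in[0,1]}|\sum_{i\le j}(1\{U_i\le t\}-t)|$. For every $\lambda>0$,
\[
\E\sup_{j\ge0}\exp(\lambda\Psi_j-\lambda^2j)\le40 .
\]
\end{lem}

\begin{proof}
The inequality $\prob(\Psi_j>x)\le2e^{-2x^2/j}$ of \citet{massart} gives
\[
\E e^{\lambda\Psi_j}\le1+2\lambda\int_\RR e^{\lambda x-2x^2/j}\,dx=1+(2\pi\lambda^2j)^{1/2}e^{\lambda^2j/8}.
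\]
As a supremum of absolute values of martingales, $\Psi_j$ is a submartingale, and so is $e^{\lambda\Psi_j/2}$. Doob's $L_2$ inequality gives $\E\max_{i\le j}e^{\lambda\Psi_i}\le4\E e^{\lambda\Psi_j}$. Splitting the indices into blocks $a-1\le\lambda^2j\le a$ bounds the expectation in the lemma by
\[
4\sum_{a\ge1}e^{1-a}\bigl\{1+(2\pi)^{1/2}ae^{a/8}\bigr\}
=\frac4{1-e^{-1}}+\frac{4(2\pi)^{1/2}e^{1/8}}{(1-e^{-7/8})^2}<40.\qedhere
\]
\end{proof}

\subsection*{Proofs from Section~\ref{s:nn}}

The $m$ nearest sites are the first $J_b$ sites of each round $b$, for random $J_b\ge0$ with $\sum_bJ_b=m$. Let $U_{(k)}$ be the $k$th smallest of their uniform variables, and let $\Xi(p)$ be the number of these variables that are at most $p$. Then $U_{(k)}\le p$ if and only if $\Xi(p)\ge k$.

\subsubsection*{Proof of Theorem~\ref{t:nn}}

Lemma~\ref{l:unif}(a) gives $F_{S_i}(\delta_i-)\le U_i\le F_{S_i}(\delta_i)$. Since $\cov$ is the $k$th smallest of the $F_\star(\delta_i)$,
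\begin{equation}\label{e:couple}
\cov\ge U_{(k)}-\omega(r_m),\qquad\text{and}\qquad|\cov-U_{(k)}|\le\omega(r_m)\ \text{ if $F_\star$ is continuous}.
\end{equation}
If $B=1$, then $U_{(k)}$ is an order statistic of $m$ iid uniform variables and has mean $k/(m+1)$. This proves the last claim.

For general $B$, put $q=k/m$ and fix $0<p<q$. Let $\Lambda(u)=q/p$ for $u\le p$ and $\Lambda(u)=(1-q)/(1-p)$ for $u>p$. Write $\kl(q,p)$ for the Bernoulli relative entropy. On the event $\Xi(p)\ge k$, the product of $\Lambda(U_i)$ over the neighbors is at least $\exp\{m\,\kl(q,p)\}$. On that event, therefore,
\[
\sum_{b=1}^B\log\sup_{j\ge0}\prod_{i\le j}\Lambda(U_{b,i})\ge m\,\kl(q,p).
\]
Each product is a non-negative martingale starting at one. By Ville's maximal inequality, each summand is stochastically dominated by a standard exponential variable. The summands are independent, so
\begin{equation}\label{e:gamma}
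\prob(U_{(k)}\le p)\le\prob\{G\ge m\,\kl(q,p)\},
\end{equation}
where $G$ has the Gamma$(B,1)$ distribution.

If there are $K$ candidates, the neighbors are exactly the sampled sites in one of $K$ fixed initial segments. Lemma~\ref{l:unif}(b), Ville's inequality and a union bound give $\prob(U_{(k)}\le p)\le Ke^{-m\,\kl(q,p)}$. Thus \eqref{e:gamma} also holds with $G$ equal to $\log K$ plus a standard exponential variable. In either case we can take $\E G=\kappa$.

Put $v_m=\alpha(1-\alpha)+2/m$. Since $0\le q-(1-\alpha)\le2/m$, we have $q(1-q)\le v_m$, and
\[
\kl(q,p)=\int_p^q\frac{q-t}{t(1-t)}\,dt\ge\frac{(q-p)^2}{2(v_m+q-p)}.
\]
If $q-p=u(x):=(2v_mx/m)^{1/2}+2x/m$, the right side is at least $x/m$. By \eqref{e:gamma}, $(q-U_{(k)})_+$ is stochastically dominated by $u(G)$. The same argument applies to the variables $1-U_{b,j}$ and the rank $m+1-k$, because $|(k-1)/m-(1-\alpha)|\le1/m$. Writing $\preceq$ for stochastic domination, we obtain
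\begin{equation}\label{e:dom}
(1-\alpha-U_{(k)})_+\preceq u(G),\qquad(U_{(k)}-1+\alpha)_+\preceq u(G)+1/m.
\end{equation}
By concavity and $\kappa\ge1$, we have $\E u(G)\le u(\kappa)\le\{2\alpha(1-\alpha)\kappa/m\}^{1/2}+4\kappa/m$. Together with \eqref{e:couple}, this proves the theorem.\qed

\subsubsection*{Proof of Proposition~\ref{p:krig}}

For each neighbor put $Y_i^0=\psi\{L(s^\star),E_i\}$. The noise variables of the neighbors are among the $mB$ variables $E_{b,j}$ with $j\le m$, and $r_m\to0$ in probability. By (A1)--(A2), the $Y_i^0$ are bounded in probability and $\max_i|Y_i-Y_i^0|=o_\prob(1)$. The scores therefore differ by $o_\prob(1)$ from the scores $\delta_i^0$ computed from $Y_1^0,\dots,Y_m^0,Y(s^\star)$ with $\varrho\equiv1$.

When $\varrho\equiv1$, we have $Q=\tau^{-2}(I-c\mathbf1\mathbf1^\top)$ with $c=\sigma^2/\{\tau^2+(m+1)\sigma^2\}$. Set
\[
y_0=\mu+\frac c{1-c}\sum_{i\le m}(Y_i^0-\mu),\qquad z=Y(s^\star)-y_0,\qquad c'=\tau^{-1}(1-c)^{-1/2}.
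\]
Then $\delta_{m+1}^0=c'(1-c)|z|$ and $\delta_i^0=c'|Y_i^0-y_0-cz|$, so
\[
\delta_i^0-\delta_{m+1}^0\ge c'(|Y_i^0-y_0|-|z|).
\]
Let $t$ be the $k$th smallest of the $|Y_i^0-y_0|$. If $|z|\le t-\varepsilon$, then at least $m+1-k$ of these score differences are at least $c'\varepsilon$, and $c'$ is bounded away from zero. Hence $\E\cov\ge\prob(|z|\le t-\varepsilon)-o(1)$ for every $\varepsilon>0$.

Let $F$ be the distribution function of $Y(s^\star)$ given $\calG$, and let $D$ be its supremum distance from the empirical distribution function of the $Y_i^0$. The interval $[y_0-t,y_0+t]$ is $\calF_B$-measurable and contains at least $k$ of the $Y_i^0$. Its mass under $F$ is thus at least $k/m-2D$. Since $F$ is uniformly continuous, letting $\varepsilon\to0$ gives $\liminf_n\E\cov\ge1-\alpha-2\limsup_n\E D$.

Finally, apply Lemma~\ref{l:dkw} to each row of the iid uniform array $F(\psi\{L(s^\star),E_{b,j}\})$. With $H_b=\sup_j(\lambda\Psi_{b,j}-\lambda^2j)$,
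\[
mD\le\sum_b\Psi_{b,J_b}\le\lambda m+\lambda^{-1}\sum_bH_b .
\]
Jensen's inequality gives $\E H_b\le\log40<4$. Taking $\lambda=2(B/m)^{1/2}$ yields $\E D\le4(B/m)^{1/2}$.\qed

\subsubsection*{Proof of Theorem~\ref{t:sharp}}

Here the $U_{b,j}$ are the responses, and $\cov=U_{(k)}$. All four parts use the following construction.

\begin{lem}\label{l:design}
Fix $\ell\ge1$, $B'\le B-1$, and a possibly randomized rule that maps $\ell$ responses to an integer in $\{0,\dots,\ell\}$. There is a design with $B$ rounds, within any given ball around $s^\star$ and on at most $(m+1)(\ell+1)^{B'}$ candidates, with the following property. Rounds $1,\dots,B'$ have $\ell$ sites each, and the rule gives iid outputs $J'_1,\dots,J'_{B'}$ on them. Whenever $\sum_bJ'_b\le m$, the neighbors are the first $J'_b$ sites of each round $b\le B'$ and the first $m-\sum_bJ'_b$ sites of round $B'+1$.
\end{lem}

\begin{proof}
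Work on a ray from $s^\star$ and maintain an open interval of distances, initially $(0,r)$. In round $b\le B'$, place $\ell$ sites that cut the interval into $\ell+1$ equal gaps. After observing them, replace the interval by the gap that has exactly $J'_b$ of these sites on its inner side. In round $B'+1$, place $m$ equally spaced sites in the interval, and leave any further rounds empty.

The retained sites are nearer than those of round $B'+1$, and all the other earlier sites are farther. The first $B'$ rounds have $(\ell+1)^{B'}-1$ possible positions, and round $B'+1$ has $m(\ell+1)^{B'}$.
\end{proof}

For a generic row and a given $p$, write $\xi_i=1\{U_i\le p\}$ and $M_j(\theta)=\sum_{i\le j}(\xi_i-\theta)$. Put $v=\alpha(1-\alpha)$.

\medskip\noindent\emph{Part (i).}
Theorem~\ref{t:nn} bounds the loss from above. For the lower bound take $\ell=m$ and $B'=1$, and let $U'$ be the $k$th smallest response of round one. Output $m$ if $U'<k/(m+1)$ and $0$ otherwise. The coverage is
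\[
k/(m+1)-\E\{k/(m+1)-U'\}_+ .
\]
Now $k/(m+1)=1-\alpha+O(1/m)$, and $m^{1/2}\{U'-k/(m+1)\}$ is asymptotically normal with mean zero and variance $v$. Fatou's lemma gives the claim.

\medskip\noindent\emph{Part (ii).}
Put $a=(2vB/m)^{1/2}$. By Theorem~\ref{t:nn} the loss is at most $\{1+o(1)\}a$. For the converse, fix $\varepsilon\in(0,1)$ and let $p=1-\alpha-(1-\varepsilon)a$.

Let $\mathcal W$ be a standard Brownian motion and let $\mu>0$. The maximum of $\mathcal W(t)-\mu t$ over $t\ge0$ is exponential with mean $1/(2\mu)$, and is attained at an almost surely unique time $t_\infty$. The maximum is convex in $\mu$, with derivative $-t_\infty$. Differentiating its mean gives $\E t_\infty=1/(2\mu^2)$, and so $\E\mathcal W(t_\infty)=1/\mu$. Let $t_T$ be the maximizer over $[0,T]$. Both $t_T$ and the maximum over $[0,T]$ increase to their unrestricted values. We can thus choose $\mu$ slightly above $2^{-1/2}$, and then $T$ large, so that
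\begin{equation}\label{e:bm}
\E t_T<1,\qquad\E\mathcal W(t_T)>(1-\varepsilon)2^{1/2}.
\end{equation}

Let $\tau=m/B$, which tends to infinity. Use Lemma~\ref{l:design} with $B'=B-1$ and $\ell=\lfloor T\tau\rfloor$. Let the output $J'$ be the first maximizer of $(v\tau)^{-1/2}M_j(p)-\mu j/\tau$ over $0\le j\le\ell$. By Donsker's theorem for triangular arrays and the almost sure uniqueness of $t_T$,
\[
\bigl(J'/\tau,\ (v\tau)^{-1/2}M_{J'}(p)\bigr)\to\bigl(t_T,\mathcal W(t_T)\bigr)\quad\text{in distribution}.
\]
The first coordinate is bounded, and the second has bounded second moment by Doob's inequality. Hence the means converge, and Chebyshev's inequality applies to averages over the $B-1$ independent rounds. In particular, $\sum_bJ'_b/m\to\E t_T<1$ in probability.

Given the earlier rounds, the last round contributes to $\Xi(p)-mp$ a centered sum with variance at most $m=o(Bm)$. It follows that
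\[
\Xi(p)-mp=(vBm)^{1/2}\{\E\mathcal W(t_T)+o_\prob(1)\}.
\]
On the other hand, $k-mp\le(1-\varepsilon)(2vBm)^{1/2}+2$. By \eqref{e:bm}, $\prob(U_{(k)}\le p)\to1$. By \eqref{e:dom}, $(U_{(k)}-p)_+/a$ has bounded second moment, so its mean tends to zero. Thus $\E\cov\le1-\alpha-(1-\varepsilon)a+o(a)$, and $\varepsilon$ was arbitrary.

\medskip\noindent\emph{Part (iii).}
For a random walk with integrable steps, $\E\max_{0\le j\le\ell}M_j=\sum_{j=1}^\ell j^{-1}\E(M_j)_+$ \citep{spitzer}. Hence $h(p,\theta)=\E\max_{j\ge0}M_j(\theta)$, which is finite for $\theta>p$ by Hoeffding's inequality. For every design,
\[
\Xi(p)\le\theta m+\sum_{b\le B}\max_jM_{b,j}(\theta)=m\{\theta+\rho h(p,\theta)+o_\prob(1)\},
\]
and the law of the right side does not depend on the design. If $\Phi_\rho(p)<1-\alpha$, then $\prob(U_{(k)}>p)\to1$ uniformly over designs. So $\liminf\underline c(m,B)\ge p_\rho$.

For the converse, we first show that
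\begin{equation}\label{e:dual}
\Phi_\rho(p)=\rho\max\Bigl\{\E\sum_{i\le J}\xi_i:\ \E J=1/\rho\Bigr\},
\end{equation}
where $J$ ranges over non-negative random integers that may depend on the whole row and on an independent coin. The inequality $\ge$ follows from $\sum_{i\le J}\xi_i\le\theta J+\max_jM_j(\theta)$.

To get equality, note that $h(p,\cdot)$ is convex and vanishes on $[1,\infty)$. It tends to infinity as $\theta\downarrow p$, because a non-degenerate centered walk is unbounded above. So $\theta+\rho h(p,\theta)$ has a minimizer $\theta_0\in(p,1]$. Let $J^-$ and $J^+$ be the first and last maximizers of $M_j(\theta_0)$. The right and left derivatives of $\max_jM_j(\theta)$ at $\theta_0$ are $-J^-$ and $-J^+$. By monotone convergence of difference quotients, those of $h(p,\cdot)$ are $-\E J^-$ and $-\E J^+$, and both are finite. Minimality gives $\E J^-\le1/\rho\le\E J^+$. Choosing between $J^-$ and $J^+$ with a suitable coin produces a maximizer $J$ with $\E J=1/\rho$, and this $J$ attains \eqref{e:dual}.

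This $J$ depends on the row only through the $\xi_i$. Given the $\xi_i$, each $U_i$ with $\xi_i=0$ is uniform on $(p,1)$. Using the same $J$ in \eqref{e:dual} at $p'>p$ therefore gives
\[
\Phi_\rho(p')\ge\Phi_\rho(p)+\{1-\Phi_\rho(p)\}\frac{p'-p}{1-p}.
\]
Since $\Phi_\rho\ge1-\alpha$ on $(p_\rho,1)$, it follows that $\Phi_\rho>1-\alpha$ there.

Fix $p\in(p_\rho,1)$, and take $\varepsilon>0$ with $(1-\varepsilon)\Phi_\rho(p)>1-\alpha$. Define $J'$ in the same way as $J$, but maximizing only over $j\le\ell$. Then $J'\le J^+$, and $J'=J$ once $\ell\ge J^+$. By dominated convergence, for a large fixed $\ell$,
\[
(1-\varepsilon)\rho\,\E J'<1,\qquad(1-\varepsilon)\rho\,\E\sum_{i\le J'}\xi_i>1-\alpha .
\]
Use Lemma~\ref{l:design} with this rule and $B'=\lfloor(1-\varepsilon)\rho m\rfloor$. By the law of large numbers, with probability tending to one, $\sum_bJ'_b\le m$ and $\Xi(p)\ge k$. Thus $\limsup\underline c(m,B)\le p$, which proves convergence to $p_\rho$.

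With $\theta=(1-\alpha)/2$, dominated convergence in the series shows that $h(p,\theta)\to0$ as $p\to0$. Hence $p_\rho>0$. The first term of the series gives $h(p,\theta)\ge p(1-\theta)_+$, so
\[
\Phi_\rho(p)\ge\min\{1,\ p+\rho p(1-p)\}.
\]
The right side exceeds $1-\alpha$ whenever $p>(1-\alpha)/(1+\alpha\rho)$, which gives the upper bound on $p_\rho$. Since $\underline c(m,B)$ is non-increasing in $B$, letting $\rho\to\infty$ settles the case $B/m\to\infty$.

\medskip\noindent\emph{Part (iv).}
Sufficiency follows from Theorem~\ref{t:nn}. If the condition fails, then $\min(B,\log K)\ge2\varepsilon m$ along a subsequence, for some $\varepsilon\in(0,1)$. Use Lemma~\ref{l:design} with $\ell=1$, $B'=\lfloor\varepsilon m\rfloor$ and output $\xi_1$. For large $m$ it needs at most $(m+1)2^{\varepsilon m}\le K$ candidates. By the law of large numbers,
\[
\Xi(p)/m\to\varepsilon p+(1-\varepsilon p)p=p+\varepsilon p(1-p)\quad\text{in probability}.
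\]
This exceeds $1-\alpha$ for some $p<1-\alpha$, and then $\limsup\E\cov\le p$.\qed

\subsection*{Proofs from Section~\ref{s:kernel}}

\subsubsection*{Proof of Theorem~\ref{t:kernel}}

Put $D(\eta)=\|\hat F_\eta-F_\star\|_\infty$. If $\hat q$ in \eqref{e:q} is finite, then $\cov=F_\star(\hat q)$ and
\[
\hat F_\eta(\hat q-)\le(1-\alpha)(1+W^{-1})\le\hat F_\eta(\hat q).
\]
If it is infinite, then $\cov=1$ and $\alpha<W^{-1}$. In both cases $e(\eta)\le D(\eta)+W^{-1}$, so it suffices to bound $D$.

For $r>0$, let
\[
\Psi(r)=\sup_{t\in[0,1]}\Bigl|\sum_{i:\|S_i-s^\star\|\le r}(1\{U_i\le t\}-t)\Bigr|.
\]
For a site within distance $r$, Lemma~\ref{l:unif}(a) places $1\{\delta_i\le t\}$ between $1\{U_i\le F_\star(t)-\omega(r)\}$ and $1\{U_i\le F_\star(t)+\omega(r)\}$. Hence
\[
\sup_t\Bigl|\sum_{i:\|S_i-s^\star\|\le r}\bigl(1\{\delta_i\le t\}-F_\star(t)\bigr)\Bigr|\le\Psi(r)+N(r)\omega(r).
\]
Since $w_i=\E_R1\{\|S_i-s^\star\|\le\eta R\}$, averaging over $r=\eta R$ gives
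\begin{equation}\label{e:mix}
D(\eta)\le\E_R\Psi(\eta R)/W(\eta)+\bar\omega(\eta).
\end{equation}

For fixed $r$ and $\lambda$, Lemmas~\ref{l:unif}(b) and~\ref{l:dkw} give $\E\exp\{\lambda\Psi(r)-\lambda^2N(r)\}\le40$, whatever the number of rounds. Let $\bar g(u)=\sup_{0\le t\le1}g(u+t)$. By unimodality, $\int\bar g\le1+\sup g=A$. For integers $\ell\ge0$, define
\[
T_{\ell,\lambda}=\int_\RR\exp\{\lambda\Psi(e^u)-\lambda^2N(e^u)\}\,\bar g(u+\ell)\,du,\qquad\text{so that}\quad\E T_{\ell,\lambda}\le40A .
\]
If $\ell=\lfloor\log(1/\eta)\rfloor$, the density of $\log(\eta R)$ is at most $\bar g(\cdot+\ell)$. Jensen's inequality then gives $\lambda\E_R\Psi(\eta R)-\lambda^2W(\eta)\le\log T_{\ell,\lambda}$. With \eqref{e:mix}, we have for all such $\eta$ at once
\begin{equation}\label{e:key}
D(\eta)\le\lambda+\frac{\log T_{\ell,\lambda}}{\lambda W(\eta)}+\bar\omega(\eta).
\end{equation}

For (a), Markov's inequality and a union bound show that, with probability at least $1-\varepsilon$,
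\[
T_{\ell,2^{-j}}\le40A(\ell+2)^2(j+2)^2/\varepsilon\qquad\text{for all integers }\ell,j\ge0 .
\]
If $x\ge W$ the claim is trivial. Otherwise take the largest $j$ with $2^{-j}\ge(x/W)^{1/2}$. Since $x\ge1$, we have $j\le\log W$, and so $\log T_{\ell,2^{-j}}\le x$. Then \eqref{e:key} gives $D(\eta)\le3(x/W)^{1/2}+\bar\omega(\eta)$.

For (b), the event $W(\eta_0)\ge\eta_0^{-\gamma}$ is the event $\hat\eta\le\eta_0$. On it, $\bar\omega(\hat\eta)\le\omega(\eta_0)$ and $1/W(\hat\eta)\le\eta_0^{\gamma/2}$. Put $\lambda_\ell=e^{-\gamma\ell/2}$ and $\ell_0=\lfloor\log(1/\eta_0)\rfloor$. If $\ell=\lfloor\log(1/\hat\eta)\rfloor$, then $\ell\ge\ell_0$ and $W(\hat\eta)=\hat\eta^{-\gamma}\ge\lambda_\ell^{-2}$. By \eqref{e:key},
\[
D(\hat\eta)\le\omega(\eta_0)+\sum_{\ell\ge\ell_0}\lambda_\ell\{1+\log(1+T_{\ell,\lambda_\ell})\}.
\]
By Jensen's inequality, the mean of the sum is at most
\[
\frac{e^{\gamma/2}\{1+\log(1+40A)\}}{1-e^{-\gamma/2}}\,\eta_0^{\gamma/2}.
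\]
Off the event, both $D(\hat\eta)$ and $e(\hat\eta)$ are at most one. This proves (b).\qed

\subsubsection*{Proof of Theorem~\ref{t:main}}

Choose $x_0>0$ with $f(x_0)>0$. For each fixed $\eta_0$, we have $W(\eta_0)\ge f(x_0)N(x_0\eta_0)\to\infty$ in probability. Hence $\hat\eta\to0$ in probability. Let $\hat P_n$ put mass $\bar w_i=w_i/W(\hat\eta)$ on the triple $(S_i,L(S_i),E_i)$. Let $P_\star$ be the law of $(s^\star,L(s^\star),E_\star)$ given $\calG$. We claim that $\hat P_n\to P_\star$ weakly, in probability.

All sites with positive weight lie within distance $\hat\eta$ of $s^\star$. Under (A2), it follows that
\[
\sum_i\bar w_i\min\{1,\|L(S_i)-L(s^\star)\|\}\to0\quad\text{in probability}.
\]
If instead the sites are independent of $L$, the mean of this sum given the sites is at most $\sup_{\|s-s^\star\|\le\hat\eta}\E\min\{1,\|L(s)-L(s^\star)\|\}$. Continuity in probability then gives the same conclusion. In both cases the marginal law of the first two coordinates converges to the point mass at $(s^\star,L(s^\star))$.

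For the third coordinate, let $\phi$ be bounded and continuous. The definition of a design involves only the $\sigma$-fields $\calF_b$, and not $\psi$. We may thus apply Theorem~\ref{t:kernel}(b) to the same design with the scores $\phi(E_i)$, for which $\omega\equiv0$. Letting $n\to\infty$ and then $\eta_0\to0$ shows that their weighted distribution function converges uniformly, in probability, to that of $\phi(E_\star)$. Therefore $\sum_i\bar w_i\phi(E_i)\to\int\phi\,d\nu$ in probability. Using a countable convergence-determining family of functions $\phi$, the third marginal converges to $\nu$. The claim follows, since the other marginal has a degenerate limit.

Every subsequence now has a further subsequence along which $\hat P_n\to P_\star$ almost surely. Given $\calF_B$, the $m$ drawn triples and the target triple have law $\hat P_n^{\otimes m}\otimes P_\star$. Along that subsequence, this law converges weakly to $P_\star^{\otimes(m+1)}$.

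The indicator of coverage is a fixed function of these $m+1$ triples. For almost every value of $L(s^\star)$, it is continuous at $P_\star^{\otimes(m+1)}$-almost every point. In case (a), this follows from (A1), the continuity of $\Delta$ and the absence of ties. In case (b), it follows because $\psi$ is locally constant at its points of continuity. So $\cov$ converges almost surely, along the subsequence, to the coverage under $P_\star^{\otimes(m+1)}$.

Under that law the scores are exchangeable. The coverage is therefore exactly $k/(m+1)$ in case (a), and at least $k/(m+1)$ in case (b). This proves the statements in probability, and bounded convergence gives the limit of $\E\cov$.\qed

\end{document}
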